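\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dv}{\operatorname{div}_\pi}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}

\title{On the Spectral Gap of Hamiltonian Monte Carlo\\ with a Self-Tuned Integration Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

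\begin{document}
\maketitle

\begin{abstract}
We give a rule for choosing the integration time of Hamiltonian Monte Carlo from the
trajectory alone, under which the spectral gap is at least an absolute constant for every
smooth log-concave target in every dimension. The rule is to keep doubling the trajectory
until its spatial extent is no larger than its duration. For heavy-tailed convex measures on
$\R^d$ with tail index $\nu$, the same rule has a gap of order at least
$\nu^2/((1+\nu)(d+\nu))$, and no choice of integration time can improve this order. It is also
geometrically ergodic for a broad class of non-convex targets, including Neal's funnel. The
bounds hold for the exact flow, and for the Metropolis-adjusted leapfrog scheme under an
explicit condition on the step-size. The mean integration time is controlled by the first
moment of the target. It can exceed the best hand-tuned time by a power of the dimension, and
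we show that this is unavoidable for isometry-invariant rules with a universal gap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC) samples from a density $\pi\propto e^{-U}$ on $\R^d$ by drawing a
Gaussian momentum $p$ and following the flow of $H(x,p)=U(x)+|p|^2/2$ for some time
\cite{duane,neal11}. The subject of this paper is how long that time should be. The right value
depends on the scale of the target, which is unknown, and it can vary without bound across the
state space. Software therefore chooses it afresh at each iteration, usually by the No-U-Turn
Sampler (NUTS) \cite{nuts}.

Livingstone, Betancourt, Byrne and Girolami \cite{lbbg} showed that this choice can decide
whether the chain is geometrically ergodic. With a position-independent integration time and a
fixed step-size, geometric ergodicity essentially requires tails between the exponential and the
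Gaussian. They then studied an idealised sampler, which knows the period of each orbit and draws
a point uniformly from one period. Using the virial theorem, they proved that it is geometrically
ergodic on a one-dimensional family with tails $\exp(-|x|^\beta/\beta)$, for every $\beta>0$. In
higher dimensions orbits are rarely periodic. This leaves open what should replace the period,
and what rate of convergence a well-chosen integration time can deliver.

We propose the following replacement. Call a time interval $J$ with endpoints $t_-<t_+$
\emph{stalled} for the trajectory $(x_t)$ if
\begin{equation}\label{eq:stall}
 \sup_{t\in J}|x_t-x_{t_-}|\le t_+-t_- .
\end{equation}
The momentum has unit variance in each direction. So \eqref{eq:stall} says that the whole
trajectory has travelled no further than a single freely moving coordinate typically would. Our
sampler uses the doubling construction of NUTS, with \eqref{eq:stall} in place of the U-turn
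test. We call this the \emph{stall rule}.

Our main result bounds the spectral gap of this sampler, for an arbitrary target, in terms of one
scale-invariant constant attached to the equation $\operatorname{div}(\pi v)=f\pi$. The constant
is at most $1$ for every log-concave target. It is also finite for many heavy-tailed, multimodal
and funnel-shaped targets. We assume nothing about the ergodicity of the flow, and we never need
to determine the time at which the rule stops.

The proof develops the virial argument of \cite{lbbg}. We replace the virial $p\cdot x$ by
$p\cdot v(x)$ for a general vector field $v$. The difficulty is that the rule sometimes stops far
too early, for instance when the momentum in a slow direction happens to be small. Two
observations deal with this. First, every stalled interval contains a moment at which the
momentum along $v$ is small, up to an error controlled by the derivative of $v$. Second, if we
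truncate the virial so that it vanishes at such moments, then the rotational symmetry of the
momentum leaves the virial identity \emph{exactly} intact, apart from a constant factor.

\subsection{Literature review}

Geometric ergodicity with position-independent integration times is studied in \cite{lbbg,dms20}.
For NUTS with bounded tree depth, sufficient conditions appear in \cite{dgksv,gruffaz}, and
\cite{gruffaz} shows that heavy and light tails remain obstacles. Mixing times of NUTS are known
for Gaussian targets \cite{bo24,ober,gruffaz}. Oberd\"orster \cite{ober} also exhibits two-scale
Gaussians on which, for certain step-sizes, the U-turn test selects orbits that are too short.
Balasubramanian \cite{bala} treats smooth strongly log-concave targets under a sign condition on
the mean U-turn statistic, and obtains warm-start iteration bounds that are polynomial in the
condition number. Betancourt \cite{xhmc} proposed a stopping rule based on the virial $p\cdot x$
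and suggested that it could widen the scope of geometric ergodicity. We know of no earlier
self-tuning rule with a spectral gap that is uniform over log-concave targets.

When the Poincar\'e constant is known, randomised HMC can be tuned by hand to converge at the
optimal dimension-free rate on log-concave targets \cite{luwang,el}. See \cite{mitra,br26} for
recent extensions. The use of $p\cdot v(x)$ as a test function, with $v$ solving a divergence
equation and estimated by Bochner's formula, comes from this literature on hypocoercivity
\cite{dolbeault,clw,luwang}. There the time scale is fixed in advance. Here it depends on the
trajectory, and there may be no Poincar\'e inequality. The new ingredients are the stall rule, the
truncated virial, and a Hardy inequality along trajectories (Lemma~\ref{lem:hardy}).

Heavy tails can also be treated by transforming the state space \cite{bm,mfy}, and large
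curvature by adapting the step-size \cite{walnuts}. That the slow change of energy limits HMC is
a familiar observation \cite{neal11,bfmi}, and our upper bound on the gap is a quantitative form
of it.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix.
For functions of $x$ alone, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, and
$L^2_0(\pi)$ is the subspace of mean-zero functions. The norm in $L^2(m)$, for another measure
$m$, is $\|\cdot\|_m$. A vector field $v$ has Jacobian $Dv$ and weighted divergence
$\dv v=\operatorname{div}v-\nabla U\cdot v$. Thus
$\langle f,\dv v\rangle=-\int\nabla f\cdot v\,d\pi$ if $f$ or $v$ has compact support. The letters
$c$ and $C$ denote positive absolute constants, which may change from line to line, and $N$ is a
standard normal variable on $\R$.

For a Markov kernel $P$ that preserves $\pi$, let
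\[
 \Dir(f)=\frac12\iint (f(x')-f(x))^2P(x,dx')\pi(dx),\qquad
 \Gap(P)=\inf_{f}\frac{\Dir(f)}{\Var_\pi f},
\]
where $f$ ranges over non-constant functions in $L^2(\pi)$. The kernel is \emph{geometrically
ergodic} if $\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)\varrho^n$ for some $\varrho<1$ and some
$\pi$-a.e.\ finite $M$.

\section{Overview of Main Results}
\label{sec:main}

Let $P$ be the kernel of HMC with the stall rule, which is specified in Algorithm~\ref{alg:stall}.
The algorithm starts from a trajectory of duration $h>0$, and \emph{$h$ is arbitrary in all of our
results}. It draws an energy level $s\ge H(x,p)$ for the Metropolis test and uses a leapfrog
step-size $\e(s)$. A step-size of zero means the exact flow. We make two standing assumptions.

\medskip
\noindent\textbf{A1} {\itshape The potential $U$ is $C^2$, tends to infinity as $|x|\to\infty$,
and is normalised so that $\min U=0$. The function $e^{-U}$ is integrable.}
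\medskip

\noindent For $s>0$ put
\[
 D(s)=\operatorname{diam}\{U\le s\},\qquad
 \Lambda(s)=\max_{\{U\le s\}}\big(s\,\|\nabla^2U\|_{\rm op}+|\nabla U|^2\big).
\]

\noindent\textbf{A2} {\itshape The step-size is a measurable function with
$0\le\e(s)\le c_0/\big[(h+D(s+12))\,\Lambda(s+12)\big]$.}
\medskip

\noindent Here $c_0\le1/32$ is an absolute constant, fixed in the proof of Lemma~\ref{lem:hardy}.
The exact flow always satisfies \textbf{A2}, and then the algorithm needs no prior information
about the target.

\begin{defn}
Let $K(\pi)\in[0,\infty]$ be the infimum of those $K$ for which the set
\[
 \big\{\dv v:\ v\in C^1_c(\R^d;\R^d),\ \|Dv\|^2\le K\|\dv v\|^2\big\}
\]
is dense in $L^2_0(\pi)$.
\end{defn}

This is a weighted version of the constant in Bogovski\u{\i}'s inequality \cite{bog}. Unlike the
Poincar\'e constant, it is unchanged when $\pi$ is dilated.

\begin{thm}\label{thm:main}
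The kernel $P$ is $\pi$-reversible and positive semidefinite, and
\[
 \Gap(P)\ge\frac{c}{1+K(\pi)} .
\]
If $K(\pi)<\infty$ then $P$ is geometrically ergodic. In stationarity, the duration $|I|$ of the
selected trajectory satisfies $\E|I|\le h+80\,\E_\pi|x-x_*|$ for every $x_*\in\R^d$.
\end{thm}

For $0<\nu<\infty$, let $\Cl(d,\nu)$ be the class of positive $C^2$ densities on $\R^d$ for which
$\pi^{-1/(d+\nu)}$ is convex. These are convex measures in the sense of Borell \cite{borell}. They
include every multivariate Student distribution with $\nu$ degrees of freedom. Let
$\Cl(d,\infty)$ be the class of positive $C^2$ log-concave densities. All of these densities
satisfy \textbf{A1}, because a convex set with non-empty interior and finite volume is bounded. Put
\[
 \gamma(d,\nu)=\frac{\nu^2}{(1+\nu)(d+\nu)},\qquad \gamma(d,\infty)=1 .
\]

\begin{thm}\label{thm:convex}
(i) If $\pi$ is log-concave, then $\Gap(P)\ge c$.

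(ii) If $\pi\in\Cl(d,\nu)$, then $\Gap(P)\ge c\,\gamma(d,\nu)$.

(iii) If $\pi$ is a product of any number of densities $\pi_i\in\Cl(d_i,\nu_i)$, then
$\Gap(P)\ge c\min_i\gamma(d_i,\nu_i)$.
\end{thm}

The bound in (i) does not involve the dimension, the scale, the condition number or any measure of
smoothness. By (iii), the gap is also dimension-free for a product of Cauchy distributions with
arbitrary scales. Convexity is not needed for geometric ergodicity.

\begin{thm}\label{thm:tails}
In each of the following cases $K(\pi)<\infty$, so that $P$ is geometrically ergodic.

(i) $\liminf_{|x|\to\infty}x\cdot\nabla U(x)>d$, and there is a $B_0<\infty$ such that for all
large $|x|$
\begin{equation}\label{eq:curv}
 |x|^2\,\nabla^2U(x)\succeq-B_0\,(x\cdot\nabla U(x))\,\Id .
\end{equation}

(ii) $\pi$ is Neal's funnel \cite{neal03}: the law of $(y,\xi)\in\R^n\times\R$, $n\ge2$, where
$\xi\sim N(0,9)$ and $y\,|\,\xi\sim N(0,e^\xi\Id)$.
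\end{thm}

Part (i) allows polynomial tails. It also covers every potential that equals $|x|^\beta g(x/|x|)$
outside a ball, for any $\beta>0$ and any positive $C^2$ function $g$ on the sphere. It thus
extends the one-dimensional result of \cite{lbbg} to all dimensions, with a computable stopping
rule and a numerical integrator.

Our last two results limit what any other rule can achieve. A \emph{Hamiltonian kernel} is one
that draws $p\sim N(0,\Id)$, adds an independent standard exponential variable to $H(x,p)$ to
obtain a level $s$, and then updates $(x,p)$ in any way that preserves the uniform law on
$\{H\le s\}$. This includes every move along the exact flow that preserves
$\pi\otimes N(0,\Id)$, however its integration time is chosen. It also includes
Metropolis-adjusted HMC, the original slice version of NUTS, and Algorithm~\ref{alg:stall}.

\begin{thm}\label{thm:upper}
Let $Q$ be any Hamiltonian kernel.

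(i) If $\pi\propto(1+|x|^2)^{-(d+\nu)/2}$, then $\Gap(Q)\le6\,\gamma(d,\nu)$.

(ii) For any target, $\Gap(Q)>0$ implies that $\int\pi(x)^{1-a}dx<\infty$ for some $a>0$.
\end{thm}

By (i), the stall rule has the best possible worst-case gap on $\Cl(d,\nu)$, up to an absolute
constant, for all $d$ and $\nu$ at once. By (ii), the threshold $d$ in
Theorem~\ref{thm:tails}(i) is sharp. Indeed, if $x\cdot\nabla U(x)\to d$ then
$\pi(x)=|x|^{-d+o(1)}$, so no Hamiltonian kernel has a spectral gap.

On an isotropic log-concave target the stall rule integrates for a time $O(\sqrt d)$, whereas a
hand-tuned sampler on a product target needs only $O(1)$ \cite{luwang}. Some power of $d$ has to
be paid. In the next statement a \emph{trajectory rule} is a rule that sees only the shape of the
exact trajectory, and $T$ is the time horizon that it examines (Definition~\ref{def:rule}).

\begin{thm}\label{thm:time}
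Let $d\ge2$, and suppose that a trajectory rule has spectral gap at least $\gamma$ on every target
in $\Cl(d,\infty)$. Then for the product target with $U(x)=\sum_i(|x_i|-1)_+^3$, in stationarity,
\[
 \Prob(T>r)\ge\gamma/2-C\,r^{5/2}d^{-1/2}\qquad\text{for all }r\ge1 .
\]
In particular, a dimension-free gap forces $\E T$ to be at least of order $d^{1/5}$.
\end{thm}

\section{Preliminaries}
\label{sec:prelim}

We use two published results. The first connects spectral gaps with geometric ergodicity.

\begin{thm}[\cite{rr97}, Theorem 2.1]\label{thm:rr}
A $\pi$-reversible, $\pi$-irreducible and aperiodic kernel whose operator norm on $L^2_0(\pi)$ is
less than one is geometrically ergodic.
\end{thm}

For a positive semidefinite kernel this norm equals $1-\Gap(P)$. A positive gap then also rules
out periodicity. The second result is Wiener's dominated ergodic theorem.

\begin{thm}[see \cite{calderon}]\label{thm:max}
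Let $(\varphi_t)_{t\in\R}$ be a measurable flow that preserves a $\sigma$-finite measure $m$. For
$g\in L^2(m)$ put $g^*(z)=\sup_{r>0}(2r)^{-1}\int_{-r}^r|g(\varphi_tz)|\,dt$. Then
$\|g^*\|_m\le C\|g\|_m$.
\end{thm}

A dot denotes the derivative along the flow. If $F$ is locally Lipschitz along trajectories and
$F,\dot F\in L^1(m)$, then
\begin{equation}\label{eq:ibp}
 \int\dot F\,dm=0 .
\end{equation}
To see this, integrate $F\circ\varphi_1-F=\int_0^1\dot F\circ\varphi_t\,dt$ against $m$. This is
the form of the virial theorem that we need, and it does not require periodic orbits.

\section{Hamiltonian Monte Carlo with the stall rule}
\label{sec:hmc}

To treat the exact and numerical samplers together, we view the leapfrog scheme as free motion
with periodic kicks, as in \cite{wh}. Fix $\e>0$, an initial point $(x,p)$ and a phase
$\theta\in[0,1)$. Put $\theta_t=\theta+t/\e \pmod 1$ and $b_t=\theta_t-1/2$. The position $x_t$
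moves with a piecewise constant velocity $\dot x_t$, which starts at $p+\e b_0\nabla U(x)$ and
jumps by $-\e\nabla U(x_t)$ whenever $\theta_t$ returns to $0$. Define
$p_t=\dot x_t-\e b_t\nabla U(x_t)$. The jumps of the two terms cancel, so $p_t$ is continuous, and
between kicks
\begin{equation}\label{eq:flow}
 \dot x=p+\e b\,\nabla U(x),\qquad \dot p=-\nabla U(x)-\e b\,\nabla^2U(x)\,\dot x .
\end{equation}
At the kick times, the points $(x_t,p_t)$ are successive leapfrog iterates. For $\e=0$ we let
$\theta_t=\theta$, and \eqref{eq:flow} reduces to Hamilton's equations. In both cases the
trajectory exists for all $t\in\R$, and the flow preserves $dx\,dp\,d\theta$. For $\e>0$ this is
because it acts on $(x,p)$ by shears and on $\theta$ by a rotation.

\begin{alg}[HMC with the stall rule, single iteration from $x$]\label{alg:stall}\leavevmode
\begin{enumerate}
\item Draw $p\sim N(0,\Id)$ and independent uniform variables $\theta,u,u'$ on $(0,1)$. Set
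$s=H(x,p)-\log u$. Let $(x_t,p_t)$ be the trajectory from $(x,p,\theta)$ with step-size $\e(s)$.
\item Set $I=[-u'h,(1-u')h)$.
\item While $I$ is not stalled, repeat the following. Let $I'$ be the adjacent interval of the
same length, on a side chosen by a fair coin. Leave the loop if $I'$ is stalled, or if any interval
of length at least $h$ obtained from $I'$ by repeated halving is stalled. Otherwise replace $I$ by
$I\cup I'$.
\item Draw $t$ uniformly from $I$. Move to $x_t$ if $H(x_t,p_t)\le s$, and otherwise stay at $x$.
\end{enumerate}
\end{alg}

Step 4 is the usual Metropolis test, and it always accepts when $\e=0$. The level $s$ and the
doubling procedure are taken from \cite{nuts,neal03}. When $\e>0$ the trajectory is polygonal, so
\eqref{eq:stall} involves only finitely many points.

\subsection{The marginal chain}

Write $z=(x,p,\theta,s)$ with $s>0$, and let $\varphi_t$ be the flow with step-size $\e(s)$, which
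leaves $s$ fixed. Define the \emph{slack} $\sigma(z)=s-H(x,p)$ and the sets
$\Omega_a=\{\sigma\ge a\}$. The flow preserves the $\sigma$-finite measure
$m(dz)\propto e^{-s}\,dx\,dp\,d\theta\,ds$. We normalise $m$ so that its restriction $\mu$ to
$\Omega_0$ is a probability measure. Under $\mu$ the variables $x,p,\theta,\sigma$ are independent,
with laws $\pi$, $N(0,\Id)$, uniform and standard exponential. So $\mu$ is the law of $z$ after
Step 1 when $x\sim\pi$. Put
\[
 \tau=\tau(s)=h+D(s+1),\qquad \tau_+=\tau_+(s)=h+D(s+12).
\]

\begin{lem}\label{lem:error}
(i) On $\Omega_{-1}$,
\[
 (1+|p|)\,|\dot x-p|\le c_0,\qquad |\dot p+\nabla U|\le c_0/\tau_+,\qquad |\dot H|\le2c_0/\tau_+ .
\]
(ii) If $z\in\Omega_0$, then $|\sigma(\varphi_tz)-\sigma(z)|\le1/4$ for $|t|\le4\tau$, and every
subinterval of $[-4\tau,4\tau]$ of length at least $\tau$ is stalled.
\end{lem}

\begin{proof}
Put $\bar s=s+12$ and $\Lambda=\Lambda(\bar s)$. On $\Omega_{-1}$ we have
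$|p|\le\sqrt{2\bar s}$, $|\nabla U|\le\sqrt\Lambda$ and
$\|\nabla^2U\|_{\rm op}\le\Lambda/\bar s$. Following a ray from a minimiser of $U$ until $U$ first
equals $\bar s$ shows that $\bar s\le\sqrt\Lambda\,\tau_+$. Hence \textbf{A2} gives
\[
 \e\Lambda\le c_0/\tau_+,\qquad \e\sqrt\Lambda\le c_0/\bar s .
\]
By \eqref{eq:flow}, $|\dot x-p|\le c_0/(2\bar s)$. This gives the first bound, and also
$|\dot x|\le2\sqrt{\bar s}$, from which the second follows. Finally
$\dot H=\e b\,(|\nabla U|^2-p\cdot\nabla^2U\,\dot x)$, so
$|\dot H|\le\e\Lambda(1+2\sqrt2)/2\le2c_0/\tau_+$.

For (ii), the slack changes by at most $8c_0\le1/4$ in time $4\tau$ as long as the trajectory
stays in $\Omega_{-1}$. It therefore does stay there. In particular $x_t\in\{U\le s+1\}$, and this
set has diameter at most $\tau$.
\end{proof}

The variable $u'$ and an infinite sequence of coins define nested intervals
$I_0\subset I_1\subset\cdots$ containing $0$, with $|I_k|=2^kh$. The translates of each $I_k$ by
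multiples of $2^kh$ are called \emph{blocks}. They form a random dyadic grid $\omega$ on the time
axis. The position of $0$ within each $I_k$ is uniform, so the law of $\omega$ is invariant under
translations. Let $\hat m$ be the product of $m$ and this law. It is preserved by the flow
$\hat\varphi_t(z,\omega)=(\varphi_tz,\omega-t)$.

Call a block \emph{admissible} if its length is at most $2\tau$ and none of its proper sub-blocks
is stalled. Blocks of length $h$ are admissible, and so are sub-blocks of admissible blocks. The
maximal admissible blocks therefore partition $\R$. Let $I(z,\omega)$ be the one containing $0$.
Then
\begin{equation}\label{eq:cell}
 t\in I(z,\omega)\quad\Longrightarrow\quad I(\hat\varphi_t(z,\omega))=I(z,\omega)-t .
\end{equation}
If $z\in\Omega_0$, the block $I_k$ with $\tau\le|I_k|<2\tau$ is stalled by Lemma~\ref{lem:error}.
The restriction on length is then redundant. Hence the algorithm terminates, and it selects
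exactly $I(z,\omega)$.

\begin{prop}\label{prop:rev}
The kernel $P$ is $\pi$-reversible and positive semidefinite.
\end{prop}

\begin{proof}
Define $Mg(z,\omega)=|I|^{-1}\int_Ig(\hat\varphi_t(z,\omega))\,dt$, where $I=I(z,\omega)$. By
\eqref{eq:cell} we have $M^2=M$. By \eqref{eq:cell} and the invariance of $\hat m$, the measure
$|I|^{-1}\one_{\{t\in I\}}\,d\hat m\,dt$ is invariant under
$((z,\omega),t)\mapsto(\hat\varphi_t(z,\omega),-t)$. So $M$ is an orthogonal projection on
$L^2(\hat m)$. With $\chi=\one_{\Omega_0}$ and $f,g\in L^2(\pi)$,
\[
 \langle g,Pf\rangle=\int\chi g\,M(\chi f)\,d\hat m+\int\chi\,gf\,(1-M\chi)\,d\hat m .
\]
Both terms are symmetric in $f$ and $g$, and both are non-negative when $f=g$.
\end{proof}

The corresponding projection property of multinomial NUTS appears in \cite{bala}.

\section{Results for a general target}
\label{sec:general}

This section proves Theorem~\ref{thm:main}.

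\subsection{$\pi$-irreducibility}

\begin{lem}\label{lem:irr}
The kernel $P$ is $\pi$-irreducible.
\end{lem}

\begin{proof}
Fix a closed ball $\mathsf B$ and put $s_1=\max_{\mathsf B}U+2$. There is a set
$\Sigma\subset[s_1,s_1+1]$ of positive measure on which $\e$ either vanishes or is bounded away
from zero. Let $x\in\mathsf B$, $s\in\Sigma$, $|p|\le1$ and $\theta\le1/2$. Then $\sigma\ge1$, so
every proposal is accepted by Lemma~\ref{lem:error}.

There is a $t_0\in(0,h/2)$, independent of $x$, $s$ and $\theta$, such that for $0<t\le t_0$ the
map $p\mapsto(x_t-x)/t$ is within $1/4$ of the identity in $C^1$ on the unit ball. When $\e=0$
this follows from $U\in C^2$. When $\e>0$ and $t<\e/2$, the map is a translation by at most $c_0$.
In either case the map is Lipschitz and its image contains the ball of radius $1/2$. The time
drawn in Step 4 has a positive density on $[t_0/2,t_0]$, because $I\supset I_0$ and
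$|I|\le2\tau$. Hence $P(x,A)>0$ whenever $A$ meets the ball of radius $t_0/4$ about $x$ in a set of
positive Lebesgue measure. Chaining such moves within $\mathsf B$, which was arbitrary, proves the
lemma.
\end{proof}

\subsection{Spectral gap}

The bound on the gap follows from one inequality. Write $[v]=\|Dv\|+\|\dv v\|$.

\begin{prop}\label{prop:key}
For all $f\in L^2(\pi)$ and $v\in C_c^1(\R^d;\R^d)$,
\[
 |\langle f,\dv v\rangle|\le C\,\Dir(f)^{1/2}\,[v].
\]
\end{prop}

Both sides are continuous in $f$, so we take $f\in C_c^\infty$ in this subsection. We regard $f$
and $v$ as functions of $z$ through $x$.

We first define a time scale that does not depend on the grid. Put
\[
 \rho_0(z)=\inf\{r>0:\ [-r,r]\text{ contains a stalled interval of length at least }h\},
\]
and $\rho=\min\{\tau,\max\{h,\rho_0\}\}$. Since $\rho_0(\varphi_tz)\le\rho_0(z)+|t|$, the function
$\rho$ is $1$-Lipschitz along trajectories. On $\Omega_0$, Lemma~\ref{lem:error} gives
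$\rho_0\le\tau$, and the infimum is attained because $x_t$ is continuous. Thus on $\Omega_0$ we
have $\rho=\max\{h,\rho_0\}$, and $[-\rho,\rho]$ contains a closed stalled interval.

\subsubsection{What the Dirichlet form controls}

For $0\le\lambda\le1/4$ define the shift $S_\lambda z=\varphi_{\lambda\rho(z)}z$.

\begin{lem}\label{lem:shift}
For $0\le\lambda\le1/4$ we have $\|(f\circ S_\lambda-f)\one_{\Omega_1}\|_m^2\le19\,\Dir(f)$.
\end{lem}

\begin{proof}
Let $\hat S(z,\omega)=\hat\varphi_{\lambda\rho(z)}(z,\omega)$. We claim that for $g\ge0$
\begin{equation}\label{eq:cov}
 \int g\circ\hat S\,d\hat m\le\frac43\int g\,d\hat m .
\end{equation}
Fix $s$, and let $\hat m_s$ be the corresponding invariant measure on $(x,p,\theta,\omega)$. The
map $t\mapsto t+\lambda\rho(\varphi_tz)$ is Lipschitz, has derivative at least $3/4$, and sends
$[0,n]$ into $[0,n+\tau]$. Hence
\[
 \int_0^ng\circ\hat S\circ\hat\varphi_t\,dt\le\frac43\int_0^{n+\tau}g\circ\hat\varphi_t\,dt .
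\]
Integrate against $\hat m_s$, divide by $n$, let $n\to\infty$, and then integrate over $s$. This
gives \eqref{eq:cov}.

Put $F=(f-Mf)\one_{\Omega_{1/2}}$. From a point of $\Omega_{1/2}$ every proposal is accepted, by
Lemma~\ref{lem:error}. Jensen's inequality therefore gives $\int F^2d\hat m\le2\Dir(f)$.

Now let $z\in\Omega_1$. There is a $k$, depending only on $z$, with $|I_k|\ge\rho/2$ and
$I_k\subset I(z,\omega)$. If $\rho\le2h$, take $k=0$. Otherwise take $k$ with
$\rho/2\le2^kh<\rho=\rho_0$, so that no sub-block of $I_k$ is stalled. The position of $0$ in $I_k$
is uniform, so $\lambda\rho\in I(z,\omega)$ with probability at least $1/2$ over $\omega$. On this
event $Mf$ takes the same value at $(z,\omega)$ and at $\hat S(z,\omega)$, by \eqref{eq:cell}. Since
$S_\lambda z\in\Omega_{1/2}$, it follows that $f\circ S_\lambda-f=F\circ\hat S-F$ there. Therefore
\[
 \frac12\|(f\circ S_\lambda-f)\one_{\Omega_1}\|_m^2
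 \le2\int(F^2\circ\hat S+F^2)\,d\hat m\le\frac{28}{3}\,\Dir(f).\qedhere
\]
\end{proof}

\subsubsection{The truncated virial}

Let $\alpha(\sigma)=\min\{1,(\sigma-1)_+\}$, and define
\[
 \Phi(p,v)=\sgn(p\cdot v)\,\big(|p\cdot v|-2|v|\big)_+,\qquad G(z)=\alpha(\sigma)\,\Phi(p,v(x)).
\]
The function $G$ is locally Lipschitz along trajectories. Both $G$ and $\dot G$ vanish outside
$\Omega_1$. The next lemma is the Hardy inequality mentioned in the introduction.

\begin{lem}\label{lem:hardy}
If $c_0$ is a sufficiently small absolute constant, then $\|\dot G\|_m+\|G/\rho\|_m\le C[v]$.
\end{lem}

\begin{proof}
Put $g=(|\dot G|+3|\dot v|)\one_{\Omega_0}$, where $\dot v=Dv\,\dot x$, and put
$R=\|(|v|+|p\cdot v|)/\tau_+\|_\mu$. Since $\tau_+\ge h$, we have $R<\infty$. We prove three
estimates.

\emph{First, $\|g\|_m\le C[v]+2c_0R$.} Let $Y=p\cdot Dv\,p-\nabla U\cdot v$. On $\Omega_0$,
Lemma~\ref{lem:error} gives
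\[
 |\dot v|\le|Dv\,p|+c_0|Dv|,\qquad
 \Big|\frac{d}{dt}(p\cdot v)-Y\Big|\le c_0|Dv|+\frac{c_0|v|}{\tau_+}.
\]
The function $\Phi$ is $1$-Lipschitz in $p\cdot v$ and $2$-Lipschitz in $|v|$. Also
$|\Phi|\le|p\cdot v|$, and $\alpha$ is $1$-Lipschitz. So, almost everywhere,
\[
 |\dot G|\le\Big|\frac{d}{dt}(p\cdot v)\Big|+2|\dot v|+\frac{2c_0|p\cdot v|}{\tau_+}.
\]
Now $Y=\dv v+(p\cdot Dv\,p-\tr Dv)$. Taking Gaussian expectations over $p$,
\[
 \E[Y^2\,|\,x]\le(\dv v)^2+2|Dv|^2,\qquad \E\big[|Dv\,p|^2\,\big|\,x\big]=|Dv|^2 .
\]
The first estimate follows.

\emph{Second, $\|G/\rho\|_m\le C\|g\|_m$.} Let $z\in\Omega_1$. The trajectory stays in $\Omega_0$
during $[-\rho,\rho]$, and this interval contains a stalled interval $J=[t_-,t_+]$. Write
$v_t=v(x_t)$ and $W=\int_J|\dot v_t|\,dt$. Integration by parts gives
\[
 \int_J\dot x_t\cdot v_t\,dt=(x_{t_+}-x_{t_-})\cdot v_{t_+}-\int_J(x_t-x_{t_-})\cdot\dot v_t\,dt .
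\]
By \eqref{eq:stall}, the right-hand side is at most $|J|(\max_J|v_t|+W)$ in absolute value. Choose
$t_*\in J$ at which the continuous function $p_t\cdot v_t$ equals its mean over $J$. Since
$|\dot x_t-p_t|\le1$ and $\max_J|v_t|\le|v_{t_*}|+W$,
\[
 |p_{t_*}\cdot v_{t_*}|\le2\max_J|v_t|+W\le2|v_{t_*}|+3W .
\]
The truncation in $\Phi$ removes the term $2|v_{t_*}|$, so $|G(\varphi_{t_*}z)|\le3W$. Hence
\[
 |G(z)|\le3W+\int_{-\rho}^{\rho}|\dot G(\varphi_tz)|\,dt
 \le\int_{-\rho}^\rho g(\varphi_tz)\,dt\le2\rho(z)\,g^*(z).
\]
Theorem~\ref{thm:max} gives the second estimate.

\emph{Third, $R\le C\|G/\rho\|_m$.} Under $\mu$, condition on $x$, with $v(x)\ne0$, and on the
component $p_\perp$ of $p$ orthogonal to $v(x)$. Then $N=p\cdot v/|v|$ is standard normal and
independent of $\sigma$. Moreover $s=s_0+N^2/2+\sigma$, where $s_0=U(x)+|p_\perp|^2/2$ is fixed.
Since $\tau_+$ is non-decreasing, the conditional mean of $(|v|+|p\cdot v|)^2/\tau_+(s)^2$ is at
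most $4|v|^2/\tau_+(s_0)^2$. On the other hand, consider the event
$\{3\le|N|\le4,\ 2\le\sigma\le3\}$, whose probability is an absolute constant. On it $|G|\ge|v|$
and $s\le s_0+11$, so that $\rho\le\tau(s)\le\tau_+(s_0)$. The conditional mean of $G^2/\rho^2$ is
therefore at least $c|v|^2/\tau_+(s_0)^2$. This proves the third estimate.

Together the estimates give $\|g\|_m\le C[v]+Cc_0\|g\|_m$, where $\|g\|_m<\infty$ and $C$ does not
depend on $c_0\le1/32$. We fix $c_0$ so that $Cc_0\le1/2$. Then $\|g\|_m\le C[v]$, and the lemma
follows from the second estimate.
\end{proof}

Neither the truncation nor the discretisation produces an error term in the virial identity.

\begin{lem}\label{lem:virial}
With $c_1=\E[\alpha(\sigma)]\,\Prob(|N|>2)>0$, we have
$\int f\dot G\,dm=c_1\langle f,\dv v\rangle$.
\end{lem}

\begin{proof}
By \eqref{eq:ibp} and \eqref{eq:flow},
\[
 \int f\dot G\,dm=-\int G\;\nabla f\cdot\big(p+\e(s)\,b\,\nabla U\big)\,d\mu .
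\]
The term containing $b=\theta-1/2$ vanishes, because $b$ has mean zero and is independent of
$(x,p,s)$. The function $\Phi(p,v)$ depends on $p$ only through its component along $v$. Hence
\[
 \E[p\,\Phi(p,v)\,|\,x]=\E\big[|N|(|N|-2)_+\big]\,v=\Prob(|N|>2)\,v .
\]
Since $\sigma$ is independent of $(x,p)$, we obtain
$\int f\dot G\,dm=-c_1\int\nabla f\cdot v\,d\pi$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $r=\rho/4$, and average $f$ along the trajectory:
\[
 \bar f(z)=\frac1r\int_0^rf(x_t)\,dt=4\int_0^{1/4}f(S_\lambda z)\,d\lambda .
\]
Since $r\ge h/4$, the function $\bar f$ is bounded and has a bounded derivative along trajectories.
Differentiating $r\bar f$ gives, almost everywhere,
\[
 r\,\frac{d\bar f}{dt}=(f\circ S_{1/4}-f)+\dot r\,(f\circ S_{1/4}-\bar f),\qquad|\dot r|\le\frac14 .
\]
Lemma~\ref{lem:shift} and Minkowski's inequality therefore give
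\[
 \|(f-\bar f)\one_{\Omega_1}\|_m+\Big\|\rho\,\frac{d\bar f}{dt}\,\one_{\Omega_1}\Big\|_m
 \le C\,\Dir(f)^{1/2}.
\]
By Lemma~\ref{lem:virial}, and by \eqref{eq:ibp} applied to $\bar fG$,
\[
 c_1\langle f,\dv v\rangle=\int_{\Omega_1}(f-\bar f)\,\dot G\,dm
 -\int_{\Omega_1}\rho\,\frac{d\bar f}{dt}\;\frac G\rho\,dm .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:hardy} complete the proof.
\end{proof}

\subsection{Integration time}

\begin{lem}\label{lem:cost}
In stationarity, $\Prob(|I|>r)\le10\,\pi(|x-x_*|>r/4)$ for every $x_*\in\R^d$ and every $r=2^kh$
with $k\ge0$.
\end{lem}

\begin{proof}
Let $\psi(x)=\min\{1,(4|x-x_*|/r-1)_+\}$ and $q=\pi(|x-x_*|>r/4)$. Suppose that $|I|>r$. Then $I_k$
is not stalled, so $\psi(x_t)=1$ for some $|t|\le r$. Also $r<2\tau$, so the trajectory stays in
$\Omega_{-1/4}$ during $[-r,r]$. Hence
\[
 \one_{\{|I|>r\}}\le\psi(x)+\int_{-r}^r\big(|\dot\psi|\one_{\Omega_{-1/4}}\big)(\varphi_tz)\,dt .
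\]
The $(x,p)$-marginal of $m$ on $\Omega_{-1/4}$ is at most $e^{1/4}\,\pi\otimes N(0,\Id)$. On that
set $|\dot\psi|\le|\nabla\psi\cdot p|+c_0|\nabla\psi|$. Since $\mu\le m$ and $m$ is invariant,
\[
 \Prob(|I|>r)\le q+2r\,e^{1/4}\,(\E|N|+c_0)\,\frac{4q}{r}\le10q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Reversibility and positivity are Proposition~\ref{prop:rev}. Suppose that $K(\pi)<K<\infty$, and
let $f\in L^2_0(\pi)$. Choose fields $v_n$ with $\dv v_n\to f$ and
$\|Dv_n\|^2\le K\|\dv v_n\|^2$. In the limit, Proposition~\ref{prop:key} gives
\[
 \|f\|^2\le C\,\Dir(f)^{1/2}(1+\sqrt K)\,\|f\| ,
\]
which is the bound on the gap. Geometric ergodicity follows from Lemma~\ref{lem:irr} and
Theorem~\ref{thm:rr}. Finally, by Lemma~\ref{lem:cost},
\[
 \E|I|=h+\sum_{k\ge0}2^kh\,\Prob(|I|>2^kh)
 \le h+10\,\E_\pi\sum_{k\ge0}2^kh\,\one_{\{2^kh<4|x-x_*|\}}\le h+80\,\E_\pi|x-x_*| .\qedhere
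\]
\end{proof}

\section{Results for particular classes of targets}
\label{sec:classes}

It remains to bound $K(\pi)$, which no longer involves the algorithm. We use the fields
$v=\ell^2\nabla u$ with $u\in C_c^\infty$, where $\ell$ is a smooth positive function with
$|\nabla\ell|\le1$. The following facts are standard, and we include proofs for completeness.

\begin{lem}\label{lem:bochner}
(i) The functions $\dv(\ell^2\nabla u)$, $u\in C_c^\infty$, are dense in $L^2_0(\pi)$.

(ii) For $v\in C_c^\infty(\R^d;\R^d)$ we have
$\|\dv v\|^2=\int\big(\tr(Dv\,Dv)+v\cdot\nabla^2U\,v\big)\,d\pi$.
\end{lem}

\begin{proof}
(i) Let $f\in L^2(\pi)$ be orthogonal to all of these functions, and put $q=\ell^2e^{-U}$. Then
$\Delta(fq)=\operatorname{div}(f\nabla q)$ as distributions, and $f\nabla q\in L^2_{\rm loc}$. By
elliptic regularity $f\in H^1_{\rm loc}$, and $\int\ell^2\nabla f\cdot\nabla u\,d\pi=0$ for all
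compactly supported $u\in H^1$. Let $\zeta_n(x)=\zeta(x/n)$, where $\zeta\in C_c^\infty$ is
radially non-increasing and equals $1$ on the unit ball. Taking $u=\zeta_n^2f$ gives
$\|\zeta_n\ell\nabla f\|\le2\|f\ell\nabla\zeta_n\|$. The right-hand side tends to zero, because
$\ell|\nabla\zeta_n|$ is bounded uniformly in $n$ and vanishes for $|x|\le n$. So $f$ is constant.

(ii) Put $\partial_j^\pi=\partial_j-\partial_jU$. This is minus the adjoint of $\partial_j$, and
$\partial_i\partial_j^\pi=\partial_j^\pi\partial_i-\partial_{ij}U$. Hence
$\langle\partial_i^\pi v_i,\partial_j^\pi v_j\rangle
=\langle\partial_jv_i,\partial_iv_j\rangle+\langle v_i,(\partial_{ij}U)v_j\rangle$. Now sum over
$i$ and $j$.
\end{proof}

\subsection{Log-concave targets and convex measures}

The computation for finite $\nu$ below follows the $L^2$ approach to convex measures in
\cite{nguyen}.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
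Take $\ell=1$ and write $Lu=\dv\nabla u$. By Theorem~\ref{thm:main} and
Lemma~\ref{lem:bochner}(i), parts (i) and (ii) follow from the inequality
\begin{equation}\label{eq:riesz}
 \|\nabla^2u\|^2\le\frac{4}{\gamma(d,\nu)}\,\|Lu\|^2,\qquad u\in C_c^\infty,\quad\pi\in\Cl(d,\nu).
\end{equation}
If $\nu=\infty$ then $\nabla^2U\succeq0$, and Lemma~\ref{lem:bochner}(ii) gives
$\|\nabla^2u\|\le\|Lu\|$.

If $\nu<\infty$, the convexity of $e^{U/(d+\nu)}$ says that
$(d+\nu)\nabla^2U\succeq-\nabla U\otimes\nabla U$. Normalise so that $\|Lu\|=1$, and put
$a=\|\nabla^2u\|$. Since $\nabla U\cdot\nabla u=\Delta u-Lu$ and $\|\Delta u\|\le\sqrt d\,a$,
Lemma~\ref{lem:bochner}(ii) gives
\[
 1\ge a^2-\frac{(\sqrt d\,a+1)^2}{d+\nu},\qquad\text{that is,}\qquad
 \nu a^2-2\sqrt d\,a-(d+\nu+1)\le0 .
\]
Therefore $\nu a\le\sqrt d+\sqrt{(1+\nu)(d+\nu)}$, and \eqref{eq:riesz} follows.

For a product, $L=\sum_iL_i$, where $L_i$ acts on the $i$th group of variables. For $i\ne j$,
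integration by parts gives $\langle L_iu,L_ju\rangle=\|\nabla_i\nabla_ju\|^2$. So
\[
 \|Lu\|^2=\sum_i\|L_iu\|^2+\sum_{i\ne j}\|\nabla_i\nabla_ju\|^2 .
\]
Apply \eqref{eq:riesz} in each group of variables, with the others held fixed. This gives
$\|\nabla^2u\|^2\le4\|Lu\|^2/\min_i\gamma(d_i,\nu_i)$, and proves (iii).
\end{proof}

\subsection{Non-convex targets}

\begin{prop}\label{prop:weighted}
Suppose that $\Var_\pi f\le A\|\ell\nabla f\|^2$ for all $f\in C_c^\infty$. Suppose also that there
is a $C^1$ vector field $w$ with
\[
 |w|\le B\ell,\qquad\ell^2\,\nabla^2U\succeq(\dv w-B)\,\Id .
\]
Then $K(\pi)\le2+2A(4+3B+2B^2)$.
\end{prop}

\begin{proof}
Let $v=\ell^2\nabla u$, $F=\dv v$ and $\eta=|v|/\ell$. Since $F$ has mean zero,
\[
 \|\eta\|^2=-\langle u-\E_\pi u,F\rangle\le\sqrt A\,\|\eta\|\,\|F\| ,
\]
so $\|\eta\|^2\le A\|F\|^2$. The antisymmetric part of $Dv$ is
$\ell(\nabla u\otimes\nabla\ell-\nabla\ell\otimes\nabla u)$, and its squared norm is at most
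$2\eta^2$. Hence $|Dv|^2\le\tr(Dv\,Dv)+4\eta^2$. Lemma~\ref{lem:bochner}(ii), the hypothesis on
$\nabla^2U$ and an integration by parts give
\[
 \|Dv\|^2\le\|F\|^2+(4+B)\|\eta\|^2+\int w\cdot\nabla(\eta^2)\,d\pi .
\]
Since $\ell|\nabla(\eta^2)|\le2\eta(|Dv|+\eta)$, the last integral is at most
$\frac12\|Dv\|^2+(2B^2+2B)\|\eta\|^2$. Rearrange and use Lemma~\ref{lem:bochner}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
We check the hypotheses of Proposition~\ref{prop:weighted}.

(i) Take $\ell^2=1+|x|^2$ and $w=2B_0x$, where we may assume $B_0\ge0$. Then
$\dv w=2B_0(d-x\cdot\nabla U)$. The bound on $\nabla^2U$ follows from \eqref{eq:curv} outside a
ball, and it holds inside the ball if $B$ is large.

The variance bound follows from a Lyapunov argument, as in \cite{cggr}. There are
$\delta,\delta'>0$ and a ball $\mathsf B$ such that
$x\cdot\nabla U-d\ge\delta-\delta'\one_{\mathsf B}$. Let $g$ be $f$ minus its $\pi$-average over
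$\mathsf B$. The cut-offs $\zeta_n$ from Lemma~\ref{lem:bochner} satisfy
$x\cdot\nabla\zeta_n\le0$, so
\[
 \int(x\cdot\nabla U-d)\,\zeta_ng^2\,d\pi=\int x\cdot\nabla(\zeta_ng^2)\,d\pi
 \le2\|g\|\,\|\ell\nabla f\| .
\]
Letting $n\to\infty$ gives
$\delta\|g\|^2\le2\|g\|\|\ell\nabla f\|+\delta'\int_{\mathsf B}g^2d\pi$. The density $\pi$ is
bounded above and below on $\mathsf B$, so the Poincar\'e inequality on $\mathsf B$ bounds the last
integral by a multiple of $\|\ell\nabla f\|^2$. Since $\Var_\pi f\le\|g\|^2$, the variance bound
follows.

(ii) Here $U=q/2+n\xi/2+\xi^2/18$ up to a constant, where $q=|y|^2e^{-\xi}$. This satisfies
\textbf{A1}. Take $\ell^2=1+|y|^2$ and $w=(2y,0)$, so that $\dv w=2n-2q$. The Hessian of $U$ in
the direction $(a,b)\in\R^n\times\R$ is at least
\[
 e^{-\xi}\big(|a|^2-2b\,y\cdot a+\tfrac12|y|^2b^2\big)\ge\max\big\{-\tfrac12qb^2,\ -e^{-\xi}|a|^2\big\},
\]
as one sees by completing the square in $a$ or in $by$. Use the first bound for $|y|\le1$ and the
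second for $|y|>1$. This gives $\ell^2\nabla^2U\succeq-2q\,\Id=(\dv w-2n)\Id$.

For the variance bound, write $y=e^{\xi/2+r}\vartheta$ with $r\in\R$ and $|\vartheta|=1$. Under
$\pi$ the variables $\xi,r,\vartheta$ are independent. The first is Gaussian, the second has the
log-concave density proportional to $\exp(nr-e^{2r}/2)$, and the third is uniform on a connected
sphere. Each satisfies a Poincar\'e inequality, and hence so does their product. The gradient of
$f$ in each of these variables is bounded by $\ell|\nabla f|$, which completes the proof.
\end{proof}

\section{Necessary conditions}
\label{sec:necessary}

\subsection{Heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a stationary transition from $x$ to $x'$, and put $\Gamma=s-U(x)$ and $\Gamma'=s-U(x')$.
The pairs $(x,\Gamma)$ and $(x',\Gamma')$ have the same law. Under that law $\Gamma$ is
independent of $x$ and has the Gamma distribution with shape $d/2+1$ and scale $1$.

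(i) Since $U(x')-U(x)=\Gamma-\Gamma'$, we have $\Dir(U)\le2\Var\Gamma=d+2$. The variable
$(1+|x|^2)^{-1}$ has the ${\rm Beta}(\nu/2,d/2)$ distribution. With the trigamma function
$\psi_1(t)=\sum_{k\ge0}(t+k)^{-2}$, it follows that
\[
 \Var_\pi U=\frac{(d+\nu)^2}{4}\Big[\psi_1\Big(\frac\nu2\Big)-\psi_1\Big(\frac{d+\nu}2\Big)\Big].
\]
The trapezium rule overestimates the integral of a convex function, so
$-\psi_1'(t)=2\sum_{k\ge0}(t+k)^{-3}\ge t^{-2}+t^{-3}$. Integrating from $\nu/2$ to $(d+\nu)/2$,
\[
 \Var_\pi U\ge\frac{(d+\nu)^2}{4}\cdot\frac{2d}{\nu(d+\nu)}\Big(1+\frac1\nu\Big)
 =\frac{d}{2\gamma(d,\nu)} .
\]
Hence $\Gap(Q)\le2(d+2)\gamma(d,\nu)/d\le6\gamma(d,\nu)$.

(ii) Let $f=\exp(a\min\{U,n\}/2)$ with $0<a<1/2$. If $U(x')\ge U(x)$ then $U(x')-U(x)\le\Gamma$,
and so $|f(x')-f(x)|\le(a/2)\Gamma e^{a\Gamma/2}f(x)$. The same bound with the primes exchanged
holds in the other case. Hence
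\[
 \Dir(f)\le\frac{a^2}4\,\E[\Gamma^2e^{a\Gamma}]\,\|f\|^2 .
\]
Choose $a$, independently of $n$, so that the right-hand side is at most $\Gap(Q)\|f\|^2/2$. Then
$\Var_\pi f\le\|f\|^2/2$, that is, $\|f\|\le\sqrt2\,\E_\pi f$. Choose $u_0$ with
$\pi(U>u_0)\le1/8$. Then $\E_\pi f\le e^{au_0/2}+\|f\|/\sqrt8$, and so
$\|f\|\le2\sqrt2\,e^{au_0/2}$. Letting $n\to\infty$ gives $\E_\pi e^{aU}<\infty$, as claimed.
\end{proof}

\subsection{High dimensions}

\begin{defn}\label{def:rule}
A \emph{trajectory rule} on $\R^d$ is a randomised procedure, the same for all targets, that is
given the exact trajectory $(x_t)_{t\in\R}$ and returns a horizon $T$ and a time $t\in[-T,T]$. The
chain moves to $x_t$, and it is required to preserve $\pi$. For each $r$, the conditional
probability that $T\le r$ must be a measurable function of $(x_t)_{|t|\le r}$ that is invariant
under Euclidean isometries.
\end{defn}

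The exact-flow versions of NUTS and of Algorithm~\ref{alg:stall} are trajectory rules. For the
latter one can take $T=2|I|$. The idea of the next proof is that, over a short horizon, one very
long direction cannot be distinguished from many short directions with small momenta.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Let $\pi^{(1)}$ be the stated product target. Let $\pi^{(L)}$ be obtained from it by dilating the
last coordinate by a factor $L$. Both belong to $\Cl(d,\infty)$. Fix $r\ge1$. All $o(1)$ terms
refer to $L\to\infty$.

Under $\pi^{(L)}$, with probability $1-o(1)$, the last coordinate moves linearly and keeps its sign
during $[-r,r]$. Applying the gap to the indicator that this coordinate is positive shows that a
transition changes its sign with probability at least $\gamma/2$. Hence
\begin{equation}\label{eq:long}
 \Prob^{(L)}(T>r)\ge\gamma/2-o(1).
\end{equation}

Call an undilated coordinate \emph{free} if its initial position and momentum satisfy
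$|x_i|+r|p_i|\le1$. This has probability $q\ge c/r$, and a free coordinate moves linearly during
$[-r,r]$. Under $\pi^{(L)}$ we count the last coordinate as free, at the cost of an event of
probability $o(1)$. Let $k$ be the number of free coordinates, and let $R$ be the sum of their
squared momenta. Up to an isometry, the trajectory on $[-r,r]$ is determined by $k$, $R$ and the
initial conditions of the other $d-k$ coordinates. Given $k$, those initial conditions are
independent of $R$ and have the same law for both targets. So it suffices to compare the two laws
of $(k,R)$.

Let $Y_1,Y_2,\dots$ be independent copies of $p_i^2$ conditioned on coordinate $i$ being free. The
two laws are
\begin{align*}
 \pi^{(1)}:&\quad k\sim{\rm Bin}(d,q), & R&=Y_1+\dots+Y_k,\\
 \pi^{(L)}:&\quad k\sim1+{\rm Bin}(d-1,q), & R&=Y_1+\dots+Y_{k-1}+N^2 .
\end{align*}
The second law of $k$ has density $k/(dq)$ with respect to the first. Their total variation
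distance is therefore at most $(dq)^{-1/2}$. At this cost we may let $k$ follow the second law in
both cases.

The density of $r^2Y_1$ on $(0,1)$ is proportional to $y^{-1/2}(1-\sqrt y)e^{-y/(2r^2)}$. The
integral of this function is at most $1$, so the density is at least $4/5$ on $(0,1/4)$. The law of
$Y_1$ is thus a mixture that gives weight $1/5$ to the uniform law on $(0,1/(4r^2))$. Let $j$ be
the number of $Y_1,\dots,Y_{k-1}$ drawn from this uniform component, so that
$j\sim{\rm Bin}(d-1,q/5)$. Given $j\ge1$, the sum of these $j$ terms has a unimodal density bounded
by $Cr^2/\sqrt j$. Shifting it by $a$ changes its law by at most $C|a|r^2/\sqrt j$ in total
variation. We apply this with $a=N^2-Y_k$, for which $\E|a|\le2$. By Chebyshev's inequality,
$j\ge cdq$ except on an event of probability at most $C/(dq)$.

The two laws of $(k,R)$ are therefore within $Cr^2(dq)^{-1/2}\le Cr^{5/2}d^{-1/2}$ in total
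variation. Combining this with \eqref{eq:long} and letting $L\to\infty$ proves the theorem.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A single rule for the integration time gives HMC a universal spectral gap on log-concave targets,
and the optimal worst-case gap on each class of convex measures. We close with the limits of these
results.

\subsection{Dynamic implementations}

Our lower bounds on the gap concern the stall rule, and they do not apply to NUTS. The second
estimate in Lemma~\ref{lem:hardy} needs the trajectory to have stopped making progress in every
direction, and a U-turn can occur while a slow direction is still being traversed. The price of
the stronger test is a longer trajectory. On the product target of Theorem~\ref{thm:time}, the
least mean horizon of a trajectory rule with a universal gap lies between the orders $d^{1/5}$ and
$d^{1/2}$. We do not know the correct exponent.

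\subsection{Step-size and honest bounds}

Only the integration time is self-tuned. Condition \textbf{A2} requires upper bounds on the
diameters of the sublevel sets of $U$ and on the derivatives of $U$ over them. It rests on a
worst-case estimate of the energy error, so it is conservative, and we claim no improvement on the
best known gradient complexities. It would be useful to obtain the same gap with a locally adapted
step-size, such as that of \cite{walnuts}. The constant $c$ in Theorem~\ref{thm:main} can be
computed from the proof, but the resulting value is too small to guide the length of a run.

\subsection{Practitioner guidelines}

The test \eqref{eq:stall} uses only positions that the integrator has already computed, so it can
be recorded alongside the U-turn test. Theorem~\ref{thm:upper} shows where longer trajectories stop
helping. For a multivariate Student target with $1\le\nu\le d$, the relaxation time is at least of
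order $d/\nu$ iterations however the integration time is chosen, and the stall rule attains this
order. Any further gain has to come from elsewhere, such as a change of parametrisation or of
kinetic energy.

\end{document}
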